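# Multiple Element Yielding and Error Correction in a Euclidean Distance Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $D$ be the Euclidean distance matrix, EDM, of $n$ points that span $\mathbb R^d$. Alfakih, Jung, Wolkowicz and Xu showed that if one element of $D$ can vary while the embedding dimension stays $d$, then all but two of the points lie on a flat of dimension $d-2$. We prove the exact statement for every number of elements. Some set of at most $k$ elements can vary continuously if, and only if, all but at most $k+1$ points lie on such a flat. The extremal motions are hinges and flexible cross-polytopes. A companion formula for discontinuous changes gives the exact number of correctable errors of every EDM. For points in general position this number is $\lfloor (n-d-2)/2\rfloor$, and for fixed $d$ we correct that many errors in expected time $O(n^2)$.

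We also give sharp bounds for changes counted row by row. In general position, any other EDM of embedding dimension at most $d$ differs from $D$ in at least $\lceil n/2\rceil-d$ elements of some row, provided that $n\ge 5000\,d\,4^d$. This value is exact. In high dimension it can drop to $O(n\log^2 n/d)$.

## 1 Introduction

We study the exact recovery of an EDM $D$ of known embedding dimension $d$ from data in which some elements are wrong. The positions and sizes of the errors are arbitrary and unknown. Recovery is possible precisely when no other EDM explains the data equally well. So the basic question is how few elements of $D$ can be changed without losing the EDM property or the dimension.

Alfakih, Jung, Wolkowicz and Xu [2] treat one corrupted element. Their analysis rests on a theorem on *restricted yielding* [2, Theorem 5.2]. Suppose that adding any small $\epsilon$ to $D_{ij}$ and $D_{ji}$ leaves an EDM of embedding dimension $d$. Then all points other than $p_i,p_j$ lie on a flat of dimension $d-2$.

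We answer the question for any number of elements and for every configuration, including those with repeated points. Two kinds of change must be distinguished. Continuous changes are governed by flats of dimension $d-2$, as in [2]. Discontinuous changes are governed by hyperplanes, and these are the ones that limit error correction.

### 1.1 Related Literature

Alfakih [1] uses Gale transforms to characterize when one element, or two elements in a common row, can be changed if the dimension is allowed to grow. That paper and [2] are the closest to ours.

Berger, Kleinberg and Leighton [5] list the nondegenerate configurations in $\mathbb R^3$ that are consistent with at most $(1/2-\epsilon)n$ errors per row. Deng and Wang [7] recover an EDM from a fraction $O(1/(\mu d\kappa^2))$ of errors per row, where $\mu$ is the incoherence and $\kappa$ the condition number. Our bounds depend only on the affine dependencies among the points.

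Finding an EDM of embedding dimension at most $d$ within $t$ changes of a given matrix is NP-hard. Bentert et al. [4] prove this and give an exact algorithm with running time $(dt)^{O(d+t)}+n^{O(1)}$. Approximation schemes for fixed $d$ appear in [6, 8]. These papers solve an optimization problem on arbitrary input. We determine when the original matrix is the only answer, and our running time in that range does not depend on $t$.

Row-wise bounds are minimum degree conditions for rigidity. For *generic* points, Jordán, Liu and Villányi [10] show that the threshold degree is about $(n+d)/2$ once $n\ge 29d$. We find a different threshold, with a very different range of validity, when the points are only in general position.

### 1.2 Outline and Main Results

Section 2 contains the main result, Theorem 2.3. It gives the least number of elements in a continuous or a discontinuous change and classifies the extremal patterns. Corollary 2.4 converts this into the exact number of correctable errors. Theorem 2.5 gives sharp row-wise bounds for arbitrary configurations.

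Section 3 presents a randomized decoder that never returns a wrong answer and uses $O(4^dd^2n^2)$ expected operations.

Section 4 treats general position. Theorem 4.1 gives the exact row-wise value $\lceil n/2\rceil-d$ for $n\ge 5000\,d\,4^d$. Theorem 4.2 shows that this hypothesis cannot be replaced by one that is polynomial in $d$.

Section 5 constructs the hard cases that show sharpness in Section 2. We conclude in Section 6.

## 2 Problem Description, Gale Transforms, Theoretical Results

Throughout, $D=(\|p_i-p_j\|^2)$, where $p_1,\dots,p_n$ affinely span $\mathbb R^d$ and $d=\operatorname{edim}(D)\ge1$. Points are counted by their indices in $[n]=\{1,\dots,n\}$, and $p_B=\{p_i:i\in B\}$. They are in *general position* if any $d+1$ of them are affinely independent.

A *flat* is an affine subspace, and the empty flat has dimension $-1$. A flat *misses* the points that it does not contain. Define

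$$
\begin{aligned}
g_1&=\min\{m\ge2:\ \text{some hyperplane misses exactly } m \text{ points}\},\\
g_2&=\min\{m:\ \text{some flat of dimension } d-2 \text{ misses exactly } m \text{ points}\}.
\end{aligned}
$$

Since the points span, $g_2\ge2$. In general position with $n\ge d+2$ we have $g_1=n-d$ and $g_2=n-d+1$.

A *Gale matrix* has as its columns a basis of the affine dependencies of the points. Its rows $z_1,\dots,z_n$ are the *Gale transforms*. For $S\subseteq[n]$,

$$
|S|-\operatorname{rank}\{z_i:i\in S\}=d-\dim\operatorname{aff}p_{[n]\setminus S}. \tag{2.1}
$$

Indeed, both sides equal the dimension of the space of affine functions that vanish on $p_{[n]\setminus S}$.

### 2.1 Main Problem Description

An *element* is a symmetric pair of off-diagonal entries.

**Problem 2.1.** We are given $d$ and a matrix $Y$ obtained from $D$ by changing at most $t$ elements, or by changing at most $\Delta$ elements in each row. Find $D$.

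A *jump* of $D$ is an EDM $D'\ne D$ of the same order and of any embedding dimension. A *flex* of $D$ is a nonconstant continuous path of EDMs that starts at $D$ and has embedding dimension at most $d$ throughout. The *pattern* of a jump or flex is the graph $H$ on $[n]$ whose edges are the elements that change. Restricted yielding in [2] gives a flex whose pattern is one edge.

We write $N(S)$ for the set of vertices that have a neighbour in $S$. A set is *independent* if it contains no edge. To treat both kinds of change together, we put $r=1$ for a jump and $r=2$ for a flex.

### 2.2 Restricted Yielding of Any Number of Elements

We start from a form of the classical lateration principle.

**Lemma 2.2.** Let $ij$ be an edge of the pattern of a jump or flex. Let $B\cup\{i\}$ and $B\cup\{j\}$ be independent.

1. Some hyperplane contains $p_B$ and misses both $p_i$ and $p_j$.
2. For a flex, $p_B$ lies in a flat of dimension $d-2$.

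In particular, $\operatorname{aff}p_B$ misses at least $g_r$ points.

*Proof.* Let $D'$ be the jump, or a matrix on the flex, with $D'_{ij}\neq D_{ij}$. Let $q_1,\dots,q_n$ realize $D'$. Suppose that $p_i=\sum_{b\in B}\alpha_bp_b$ with $\sum_b\alpha_b=1$. For every $x$,

$$
\Big\|x-\sum_b\alpha_bp_b\Big\|^2=\sum_b\alpha_b\|x-p_b\|^2-\frac12\sum_{b,b'}\alpha_b\alpha_{b'}D_{bb'}.
$$

The same identity holds with $q_b$ in place of $p_b$. Comparing the two identities at $p_i$ and $q_i$ gives $q_i=\sum_b\alpha_bq_b$. Comparing them at $p_j$ and $q_j$ then gives $D'_{ij}=D_{ij}$, a contradiction. Hence $p_i\notin\operatorname{aff}p_B$, and likewise $p_j\notin\operatorname{aff}p_B$. A generic hyperplane through $p_B$ proves item 1.

Now consider a flex, and suppose that $p_B$ spans a hyperplane. Every matrix on the path can be realized in $\mathbb R^d$ with $q_b=p_b$ for $b\in B$. Then $q_i$ is $p_i$ or its mirror image in this hyperplane, and the same holds for $q_j$. So the element $ij$ takes at most two values. By continuity it is constant, a contradiction. ∎

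A *flexible cross-polytope* consists of $k$ pairs of points, in a Euclidean space or on a sphere, whose distances vary continuously so that exactly the $k$ distances within the pairs change. Examples are a plane quadrilateral and Bricard's octahedra. Gaifullin [9] constructs and classifies such polytopes in all dimensions.

**Theorem 2.3.** Let $D$ be any EDM of embedding dimension $d\ge1$.

1. The least number of elements changed by a flex of $D$ is $g_2-1$.
2. The least number of elements changed by a jump of $D$ is $g_1-1$.

Both minima are attained with embedding dimension exactly $d$. Moreover, if a pattern has exactly $k=g_r-1$ edges, then one of the following holds.

- **Star.** The edges form a star, and its $k+1$ vertices are exactly the points missed by a flat $F$ of dimension $d-r$. For a flex with $d\ge2$, the centre turns about $F$ while the other points keep their mutual distances.
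- **Matching.** The edges form a matching. For a flex, the unmatched points span a flat $L$ of dimension $d-k-1$. If $L$ is empty, the points form a flexible cross-polytope in $\mathbb R^d$. Otherwise the unit normals from $L$ to the matched points form a flexible cross-polytope on the sphere $S^k$.

*Proof.* *Lower bounds.* Let the pattern have $k$ edges, and let $C$ be a minimum vertex cover, of size $\tau\ge1$. By minimality, each $v\in C$ has a neighbour $w\notin C$. Lemma 2.2 applies to the edge $vw$ and the set

$$B_v=[n]\setminus(C\cup N(v)).$$

It gives $|C\cup N(v)|\ge g_r$. Counting the edges that leave $C$, we get

$$
k\ \ge\ \tau\cdot\max\{1,\,g_r-\tau\}\ \ge\ g_r-1. \tag{2.2}
$$

*Attainment for flexes.* If $d=1$, then $g_2=n$, and we slide one point along the line. If $d\ge2$, take a flat $F$ of dimension $d-2$ that misses $g_2$ points, and turn one of these points about $F$. Exactly its distances to the other $g_2-1$ missed points vary. For a small motion the points still span $\mathbb R^d$.

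*Attainment for jumps.* Take a hyperplane that misses a set $S$ of $g_1$ points. Reflecting one point $p_v$, $v\in S$, changes exactly the $g_1-1$ elements $vw$ with $w\in S\setminus\{v\}$. The dimension stays $d$ if the points other than $p_v$ span $\mathbb R^d$. If no $v\in S$ has this property, then (2.1) gives $z_v=0$ for all $v\in S$. Applying (2.1) to two of these indices gives $g_2=2$. The flex above then provides a jump of dimension $d$ that changes one element.

*Extremal patterns.* Equality in (2.2) forces $\tau=1$ or $\tau=g_r-1=k$.

If $C=\{v\}$, the pattern is a star. The flat $F\supseteq p_{B_v}$ from Lemma 2.2 misses at least $k+1$ points, so it misses exactly the vertices of the star. For a flex, $p_{B_v}$ spans $F$. Otherwise we could add a missed point to its affine hull and contradict the definition of $g_2$. Thus $p_v$ keeps its distance to every point of $F$, and so it turns about $F$.

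If $\tau=k$, no two edges share a vertex, so the pattern is a matching. Consider a flex. Since $|C|<g_2$, equation (2.1) shows that the Gale transforms of $C$ have rank at least $k-1$. If $w$ is the partner of $v\in C$, then $B_v$ is the complement of $C\cup\{w\}$. By Lemma 2.2 and (2.1), the Gale transforms of $C\cup\{w\}$ have rank at most $k-1$. Hence all $2k$ matched Gale transforms have rank $k-1$, and (2.1) gives $\dim L=d-k-1$.

If $L$ is empty, then $k=d$ and $n=2d$, as claimed. Otherwise, realize the flex with the unmatched points fixed. Each matched point keeps its projection onto $L$ and its distance from $L$. This distance is positive by Lemma 2.2. The unit normals lie in a space of dimension $k+1$, and the angle between two of them varies exactly when the corresponding element varies. ∎

For a flex with one edge, the theorem gives $g_2=2$ and identifies the two missed points. This is the restricted yielding conclusion of [2, Theorem 5.2]. The matching case occurs for every $k\ge2$, by Proposition 5.2.

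Call $D$ *$t$-correctable* if, whenever $Y$ differs from $D$ in at most $t$ elements, no other EDM of embedding dimension $d$ differs from $Y$ in at most $t$ elements.

**Corollary 2.4.** An EDM is $t$-correctable if, and only if, $2t+2\le g_1$. In that case the solution is unique among EDMs of all embedding dimensions.

*Proof.* Two solutions differ in at most $2t$ elements, which is impossible when $2t<g_1-1$. If $2t\ge g_1-1$, take a jump of dimension $d$ with $g_1-1$ changes. Form $Y$ by making $\lfloor (g_1-1)/2\rfloor$ of them. ∎

So every single error is correctable exactly when no hyperplane misses two or three points. For $100{,}000$ points in general position in $\mathbb R^3$, any $49{,}997$ errors are correctable.

### 2.3 Changes Counted Row by Row

**Theorem 2.5.** Let a pattern have maximum degree $m$. Then

$$
g_1\le(d+2)m\quad\text{for a jump},\qquad g_2\le(d+1)m\quad\text{for a flex}.
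$$

Both bounds are attained for all $d,m\ge1$. Consequently, $\Delta$ errors per row are uniquely correctable whenever $2(d+2)\Delta<g_1$. For all $d,\Delta\ge1$, this fails for some EDM with $g_1=2(d+2)\Delta$.

*Proof.* Fix an edge $ij$. Let $B$ be maximal such that $B\cup\{i\}$ and $B\cup\{j\}$ are independent and the points $p_b$, $b\in B$, are affinely independent. Lemma 2.2 gives $|B|\le d-r+1$. By maximality, every point with index outside $N(B\cup\{i,j\})$ lies in $\operatorname{aff}p_B$. Therefore $g_r\le(|B|+2)m\le(d-r+3)m$.

Two solutions with $\Delta$ errors per row differ in at most $2\Delta$ elements per row, which gives uniqueness. The sharpness claims are proved in Section 5.2. ∎

## 3 A Lateration Method and Its Complexity

We count exact real operations, including square roots. Assume that every hyperplane misses at least $g$ points. We can take $g=g_1$ unless some hyperplane misses exactly one point. We consider two error budgets, each with a tolerance $s$:

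- **(I)** At most $t$ errors, with $2t+2\le g$. Put $s=t$.
- **(II)** At most $\Delta$ errors per row, with $2(d+2)\Delta<g$. Put $s=(d+2)\Delta$.

To *laterate* $v$ from $d+1$ affinely independent points $x_u$ means to find the unique $x$ for which $\|x-x_u\|^2-Y_{uv}$ is the same for all these $u$. This is a linear system.

Random frames are used for embedding with outliers in [4, 12]. Placing all points from a frame and then adjusting each point is used in [6]. We show that these ideas give exact recovery up to the thresholds of Section 2.

### 3.1 The Algorithm

Repeat the following round until it returns a matrix.

1. Start with $B=\emptyset$. Do the following $d+1$ times: add a uniformly random $v\notin B$ for which $Y_{B\cup\{v\}}$ is an EDM of embedding dimension $|B|$. Abandon the round if there is no such $v$.
2. Realize $Y_B$ in $\mathbb R^d$. Laterate every $u$ from $B$, and call the result $x_u$.
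3. For each $v$, look for a point $x$ with $\|x-x_u\|^2=Y_{uv}$ for all but at most $s$ indices $u\ne v$. Accept the first one found. Test $x_v$ first, and then make repeated *attempts*. An attempt chooses $d+1$ indices in turn, each uniformly among those $u$ with $x_u$ outside the affine hull of the earlier choices. It laterates $v$ from these points and tests the result. Abandon the round after $2^{d+2}n$ attempts in total.
4. Return the EDM of the accepted points if its difference from $Y$ is within the error budget.

### 3.2 Correctness and Complexity Estimate

**Theorem 3.1.** Under (I) or (II), the algorithm returns $D$. It uses $O(4^dd^2n^2)$ operations in expectation.

*Proof.* Any matrix returned in step 4 equals $D$, by Corollary 2.4 or Theorem 2.5. We bound the probability that a round succeeds. Neighbourhoods now refer to the graph of errors.

First, $B$ is independent with probability at least $2^{-(d+1)}$. Under (I), fix a vertex cover of size at most $t$. While $B$ avoids the cover, there are at least $g-t>t$ candidates outside it and at most $t$ inside it. Under (II), while $B$ is independent, there are at least $g-d\Delta>d\Delta$ candidates outside $N(B)$ and at most $d\Delta$ inside it.

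Suppose that $B$ is independent. After an isometry, $x_u=p_u$ for all $u\notin N(B)$. Put $U_v=N(B)\cup N(v)$. We claim that

$$
|U_v\setminus\{v\}|\le s,\qquad |U_v|+s<g. \tag{3.1}
$$

Under (II), this follows from $|U_v|\le s$. Under (I), assign to each $u\in U_v\setminus\{v\}$ an error that joins it to $B\cup\{v\}$. Distinct indices receive distinct errors, because $B$ is independent. Hence $|U_v\setminus\{v\}|\le t$, and (3.1) follows.

By (3.1), the true point $p_v$ passes the test in step 3. If $v\notin N(B)$, it is accepted at once. Let $v\in N(B)$, so that $v\in U_v$. If some $x\ne p_v$ passed the test, the hyperplane bisecting $x$ and $p_v$ would miss at most $|U_v|+s<g$ points. So only $p_v$ can be accepted.

While the choices in an attempt avoid $U_v$, there are at least $g-|U_v|\ge s+1\ge|U_v|$ candidates outside $U_v$. Each attempt therefore finds $p_v$ with probability at least $2^{-(d+1)}$. By Markov's inequality, step 3 finishes with probability at least $1/2$.

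The expected number of rounds is thus at most $2^{d+2}$. Steps 1 and 2, and each attempt, cost $O(nd^2)$ using incremental Cholesky or Gram–Schmidt. Each round costs $O(2^dd^2n^2)$. ∎

## 4 Points in General Position

Theorem 2.5 is sharp in terms of $g_1$ and $d$. In general position more is true when the dimension is small.

Let $m(n,d)$ be the least maximum degree of the pattern of a jump from $D$ to $D'$. Here $D$ ranges over the EDMs of $n$ points in general position in $\mathbb R^d$, and $\operatorname{edim}(D')\le d$.

### 4.1 The Exact Row-wise Threshold

The sampling step in the next proof is a standard way to find complete bipartite subgraphs in point–hyperplane incidence graphs; compare [3, 11].

**Theorem 4.1.** If $n\ge5000\,d\,4^d$, then

$$m(n,d)=\lceil n/2\rceil-d.$$

For such $n$, every EDM in general position is uniquely correctable from $\Delta$ errors per row if, and only if, $2\Delta<\lceil n/2\rceil-d$.

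*Proof.* *Lower bound.* Realize $D'$ by points $q_i\in\mathbb R^d$, and set

$$x_i=(1,\ \|p_i\|^2-\|q_i\|^2,\ p_i,\ q_i)\in\mathbb R^{2d+2}.$$

Orthogonality refers to the nondegenerate symmetric form

$$\langle(\alpha,\beta,u,v),(\alpha',\beta',u',v')\rangle=\alpha\beta'+\beta\alpha'-2u^Tu'+2v^Tv'.$$

Then $\langle x_i,x_j\rangle=D_{ij}-D'_{ij}$. Any $d+1$ of the $x_i$ are linearly independent. Call a linear subspace of dimension $d+1$ a *block*. The orthogonal complement of a block is a block, and:

- **(a)** Two distinct blocks share at most $d$ of the $x_i$.
- **(b)** A vector that is not orthogonal to a block is orthogonal to at most $d$ of the $x_i$ in that block.

Assume that each row of $D-D'$ has fewer than $\lceil n/2\rceil-d$ nonzero entries. We show that $D=D'$. Each $x_i$ is orthogonal to at least $n/2+d$ of the $x_j$, counting itself. Put $M=20\cdot2^{d+1}$. The hypothesis on $n$ gives $dM^2\le n/3$ and $dM\le n/240$.

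Call a block *heavy* if it contains at least $2n/M$ of the $x_i$. There are fewer than $M$ heavy blocks. Otherwise, by (a), $M$ of them would together contain at least $2n-dM^2/2>n$ of the $x_i$.

Let $W$ be the set of $x_i$ that lie in no heavy block. A fixed $x_i$ is orthogonal to all members of a uniformly random $(d+1)$-subset of the $x_j$ with probability at least $2^{-(d+1)}$. The vectors orthogonal to such a subset form a block. Hence some block contains at least $2^{-(d+1)}|W|$ members of $W$. If $|W|\ge n/10$, that block would be heavy. Therefore $|W|<n/10$.

Call $x_i$ *ordinary* if it is orthogonal to at most one heavy block. Applying (a) to the complements of the heavy blocks shows that all but at most $dM^2/2\le n/6$ of the $x_i$ are ordinary.

Take an ordinary $x_i$, and consider the $x_j$ orthogonal to it. Fewer than $n/10$ of them lie in $W$. By (b), at most $dM$ lie in heavy blocks that are not orthogonal to $x_i$. So $x_i$ is orthogonal to a block that contains more than $0.39n$ of the $x_j$. By (a), there are at most two blocks this large. Call them $U_1,U_2$, allowing $U_1=U_2$. All ordinary vectors lie in $U_1^\perp\cup U_2^\perp$.

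Every $x_j$ is orthogonal to at least $n/3>2d$ ordinary vectors. By (b), it is orthogonal to $U_1^\perp$ or to $U_2^\perp$. That is, $x_j\in U_1\cup U_2$. So one of the two blocks, say $U_1$, contains at least $\lceil n/2\rceil$ of the $x_j$.

If some $x_j$ were not orthogonal to $U_1$, then by (b) its row would have at least $\lceil n/2\rceil-d$ nonzero entries. Thus all $x_j$ lie in $U_1^\perp$. By (a), $U_1=U_1^\perp$. All the $x_j$ are then mutually orthogonal, and $D=D'$.

*Upper bound.* Put $N=\lceil n/2\rceil$. We first find vectors $\alpha_i\in\mathbb R^{d+1}$ and linear functionals $\beta_j$, indexed modulo $N$. Any $d+1$ members of either family are to be linearly independent, and

$$\beta_j(\alpha_i)=0\quad\text{for } i=j,\dots,j+d-1. \tag{4.1}$$

Start with generic $\alpha_i$, and let (4.1) define $\beta_j\ne0$. The $d$ functionals $\beta_{i-d+1},\dots,\beta_i$ that vanish at $\alpha_i$ are independent. Indeed, their values at $\alpha_{i+1},\dots,\alpha_{i+d}$ form a triangular matrix with nonzero diagonal. Now perturb the $\beta_j$ slightly, so that any $d+1$ are independent. Replace each $\alpha_i$ by its projection onto the common kernel of its $d$ functionals. This restores (4.1). By continuity, any $d+1$ of the $\alpha_i$ remain independent.

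Let $T$ be the isometry $T(b_1,\dots,b_d)=(b_1+1,-b_2,\dots,-b_d)$. We use homogeneous coordinates $a=(a_0,a_1,\dots,a_d)$, with $a_0=1$ for points, so that $T$ acts linearly. For points $a,b$, the difference $\|a-b\|^2-\|a-Tb\|^2$ equals

$$\omega(a,b)=2a_1b_0-2a_0b_1-a_0b_0-4\sum_{l\ge2}a_lb_l .$$

This bilinear form is nondegenerate. For an invertible matrix $X$, put $a^i=X\alpha_i$ and define $b^j$ by $\omega(\cdot,b^j)=\beta_j\circ X^{-1}$. Then $\omega(a^i,b^j)=\beta_j(\alpha_i)$. For generic $X$, all these vectors have nonzero coordinate $0$, and we rescale them to be points.

We claim that for generic $X$ the $2N$ points are in general position. Only mixed subsets need checking. Take $k$ of the $a^i$ and $d+1-k$ of the $b^j$, where $1\le k\le d$. Let $A$ be the span of the chosen $\alpha_i$, and let $K$ be the common kernel of the chosen $\beta_j$. Both have dimension $k$. The chosen $b^j$ span $\{y:\omega(XK,y)=0\}$. So the $d+1$ vectors are independent exactly when the pairing $(u,v)\mapsto\omega(Xu,Xv)$ on $K\times A$ is nondegenerate.

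The determinant of this pairing is a polynomial in $X$. To see that it is nonzero, take a singular $X$ whose kernel is complementary to both $K$ and $A$, and whose range lies in $\{a_1=0\}$. The quadratic form $\omega(a,a)$ is negative definite on that subspace, so the pairing is nondegenerate. This proves the claim.

The points $a^i,Tb^j$ are also in general position for generic $X$. The same argument applies with $\omega(a,T^{-1}b)$, whose quadratic form is positive definite on $\{a_1=0\}$.

Let $D$ and $D'$ be the EDMs of these two configurations, with one point deleted if $n$ is odd. They are distinct. Their pattern is bipartite, and by (4.1) it has maximum degree at most $N-d$.

Finally, two solutions with $\Delta$ errors per row differ in at most $2\Delta$ elements per row. Conversely, suppose that $2\Delta\ge N-d$. König's edge colouring theorem splits the pattern above into two graphs of maximum degree at most $\Delta$. Making the changes in one of them gives data with two solutions. ∎

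In the language of rigidity, for these $n$, minimum degree $\lfloor n/2\rfloor+d$ forces every general position framework in $\mathbb R^d$ to be globally rigid. No smaller degree does.

### 4.2 High Embedding Dimension

The next construction adapts the familiar sparse low-rank matrices that come from small random sets; see, e.g., [11].

**Theorem 4.2.** Let $s=\lceil3\log_2n\rceil\le d<n$. Then

$$\frac{n-d}{d+2}\ \le\ m(n,d)\ \le\ \frac{2ns^2}{d}.$$

The upper bound holds with both configurations in general position in $\mathbb R^d$.

*Proof.* The lower bound follows from Theorem 2.5. For the upper bound, choose independent uniformly random $s$-subsets $S_1,\dots,S_n$ of $[d]$. We need two properties:

- **(a)** Any $j\le d+1$ of the sets have a union of size at least $j/2$.
- **(b)** Each set meets at most $2ns^2/d$ of the others.

If (a) fails, some $j$ sets lie in one set of size $\lfloor(j-1)/2\rfloor\le d/2$. This has probability at most $\sum_{j\ge1}n^{2j}2^{-sj}\le1/(n-1)$.

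Given $S_i$, the other sets meet it independently, each with probability at most $s^2/d$. By Chernoff's bound, (b) fails with probability at most $n\exp(-ns^2/(3d))\le ne^{-s}\le n^{-2}$. Since $n>s\ge3$, we can fix sets with both properties.

On $\mathbb R^d\times\mathbb R^d$, let $Q(u,v)=\|u\|^2-\|v\|^2$. Put $L_i=\mathbb R^{S_i}\times\mathbb R^{S_i}$. We choose $\xi_i\in L_i$ with $Q(\xi_i)=0$ so that any $d+1$ of the $\xi_i$ are linearly independent.

By (a) and Hall's theorem, for each $(d+1)$-set $I$ we can pick distinct coordinate vectors from the spaces $L_i$, $i\in I$. So some maximal minor $f_I$ of $[\xi_i]_{i\in I}$ is a nonzero multilinear form on $\prod_{i\in I}L_i$. Fix $\xi_1,\xi_2,\dots$ in turn, keeping every $f_I$ nonzero as a function of the remaining vectors. At each step this excludes finitely many proper subspaces of $L_i$. These cannot cover the set $\{\|u\|=\|v\|=1\}\subset L_i$, because it is a connected analytic manifold that spans $L_i$. So the choice is possible.

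For each $I$, the differences $\xi_i-\xi_j$, $i,j\in I$, span a subspace $E_I$ of dimension $d$. Choose a $d$-dimensional subspace $K$ on which $Q$ is negative definite, such that both $K$ and its $Q$-orthogonal complement $K^\perp$ meet every $E_I$ only in $0$. The first condition defines a nonempty open subset of the Grassmannian, and the others are open and dense.

The form $Q$ is positive definite on $K^\perp$. Write $\xi_i=p_i+q_i$, with $p_i$ in the Euclidean space $(K^\perp,Q)$ and $q_i$ in the Euclidean space $(K,-Q)$. Both projections are injective on each $E_I$, so both configurations are in general position. Their EDMs satisfy

$$D_{ij}-D'_{ij}=Q(\xi_i-\xi_j).$$

This vanishes when $S_i\cap S_j=\emptyset$, so (b) bounds the degrees of the pattern. Finally, $D\ne D'$. Otherwise $Q$ would vanish on the span of the $\xi_i$. That span has dimension at least $d+1$, so it contains a nonzero vector of $K$. ∎

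The fraction of each row that is always correctable in general position therefore tends to $1/4$ when $d\le\frac13\log_2n$. It tends to $0$ when $d/\log^2n\to\infty$. In particular, any lower bound on $n$ that suffices in Theorem 4.1 must be at least $2^{\Omega(\sqrt d)}$.

## 5 Hard Cases

### 5.1 Multiple Solutions from a Single Error

**Example 5.1.** In the plane, take $p_1=(0,1)$, $p_2=(1,1)$, $p_3=(2,1)$, and at least two distinct points on the horizontal axis. Reflecting $p_1$ in that axis changes $D_{12}$ from $1$ to $5$ and $D_{13}$ from $4$ to $8$. Nothing else changes. The data with $Y_{12}=5$ and $Y_{13}=4$ is therefore one error away from each of two EDMs of embedding dimension $2$.

Here no flat of dimension $d-2$ contains more than one point. So a single error can be ambiguous without the degeneracy that causes the hard cases in [2].

### 5.2 Flexible Cross-Polytopes

The motion below is the simplest family of Gaifullin [9]. We verify it directly and add the general position property that we need.

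**Proposition 5.2.** Let $k\ge2$.

1. There is an EDM of order $2k$ and embedding dimension $k$, with $g_2=k+1$, that has a flex whose pattern is a perfect matching.
2. There are two EDMs of order $2k$ and embedding dimension $k-1$, both in general position, that differ exactly on a perfect matching.

*Proof.* Let $b_1,\dots,b_k$ be a regular simplex of height $1$ in $\mathbb R^{k-1}$. Let $f_1,\dots,f_k$ be its barycentric coordinates. Their gradients $\nu_i$ are unit vectors, with $\nu_i^T\nu_j=\kappa:=-1/(k-1)$ for $i\ne j$. For distinct positive $\lambda_1,\dots,\lambda_k$, define

$$h_{ii}=1,\qquad h_{ij}=\frac{2\lambda_j(\lambda_i-\kappa\lambda_j)}{\lambda_i^2-\lambda_j^2}\quad(i\ne j).$$

For $i\ne j$ we have

$$h_{ij}+h_{ji}=2\kappa,\qquad \frac{\lambda_i}{\lambda_j}h_{ij}+\frac{\lambda_j}{\lambda_i}h_{ji}=2. \tag{5.1}$$

Every square minor of $(h_{ij})$ is a nonzero rational function of $\lambda$. For principal minors, put $\lambda_i=R^i$ and let $R\to\infty$. The matrix tends to a triangular matrix with unit diagonal.

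For a minor with rows $I$ and columns $J$, choose a bijection $\pi:I\setminus J\to J\setminus I$. Multiply each row $i\in I\setminus J$ by $\lambda_i-\lambda_{\pi(i)}$, and let $\lambda_i\to\lambda_{\pi(i)}$. That row tends to $(1-\kappa)\lambda_{\pi(i)}$ times the unit vector in column $\pi(i)$. So the limit is a nonzero multiple of the principal minor on $I\cap J$.

The column sums are also nonzero functions, since they have poles. Fix $\lambda$ so that all minors and all column sums are nonzero.

Put $\rho_j=1/\sum_ih_{ij}$, and define $a_j\in\mathbb R^{k-1}$ by $f_i(a_j)=\rho_jh_{ij}$. Since all minors are nonzero, any $k$ of the $2k$ points $a_j,b_j$ are affinely independent.

Identify $\mathbb R^{k-1}$ with $\mathbb R^{k-1}\times\{0\}\subset\mathbb R^k$. For $u\ge0$, put

$$t_j=\lambda_ju,\qquad w_j=\frac{2\rho_jt_j}{1+t_j^2},\qquad a_j(u)=(a_j-w_jt_j\nu_j,\ w_j).$$

For $x\in\mathbb R^{k-1}$ we have $\nu_j^T(a_j-x)=\rho_j-f_j(x)$. Hence

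$$\|a_j(u)-x\|^2-\|a_j-x\|^2=2w_jt_jf_j(x). \tag{5.2}$$

So the distance from $a_j(u)$ to $b_i$ is constant for $i\ne j$. The squared distance to $b_j$ changes by $4\rho_jt_j^2/(1+t_j^2)$.

For $i\ne j$ and $u>0$, equation (5.2) shows that the squared distance between $a_i(u)$ and $a_j(u)$ changes by

$$
\begin{aligned}
&2w_it_if_i(a_j)+2w_jt_jf_j(a_i)-2w_iw_j(1+\kappa t_it_j)\\
&\quad=w_iw_j\Big(\frac{\lambda_i}{\lambda_j}h_{ij}+\frac{\lambda_j}{\lambda_i}h_{ji}-2+t_it_j(h_{ij}+h_{ji}-2\kappa)\Big).
\end{aligned}
$$

This is zero by (5.1).

For small $u>0$, the points span $\mathbb R^k$, and any $k$ of them are still affinely independent. Thus $g_2=2k-(k-1)=k+1$, which proves item 1.

As $u\to\infty$, the point $a_j(u)$ tends to $a_j-2\rho_j\nu_j\in\mathbb R^{k-1}$. By (5.1), its $i$-th barycentric coordinate is $-\rho_jh_{ji}$. So the limit configuration is again in general position. The configurations at $u=0$ and $u=\infty$ prove item 2. ∎

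*Proof of sharpness in Theorem 2.5.* Repeat every point $m$ times. Item 1 with $k=d\ge2$ gives a flex of maximum degree $m$ with $g_2=(d+1)m$. For $d=1$, take two points, each repeated $m$ times, and move them apart.

Item 2 with $k=d+1$ gives a jump of maximum degree $m$ with $g_1=(d+2)m$. Its pattern is a disjoint union of copies of $K_{m,m}$. For $m=2\Delta$, this splits into two $\Delta$-regular graphs. Making the changes in one of them gives data with two solutions. ∎

## 6 Conclusion

We have extended the single element theorem of [2] to an exact characterization for any number of elements. The least number of elements that can change is $g_2-1$ for a continuous motion and $g_1-1$ for a jump. The second formula gives the error-correcting capacity of every EDM. We also found sharp row-wise thresholds, both for arbitrary configurations and for general position in low dimension.

Several questions remain. The decoder uses exact arithmetic and is exponential in $d$. It does not cover configurations with a single point off a hyperplane, and it does not reach the larger threshold of Theorem 4.1. Also, the least $n$ from which Theorem 4.1 holds lies between $2^{\Omega(\sqrt d)}$ and $2^{O(d)}$, and we have not determined it.

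## References

[1] A. Y. Alfakih, *On yielding and jointly yielding entries of Euclidean distance matrices*, Linear Algebra Appl. 556 (2018); arXiv:1609.07055.

[2] A. Alfakih, W. L. Jung, H. Wolkowicz and T. Xu, *Single element error correction in a Euclidean distance matrix*, arXiv:2406.15969.

[3] R. Apfelbaum and M. Sharir, *Large complete bipartite subgraphs in incidence graphs of points and hyperplanes*, SIAM J. Discrete Math. 21 (2007).

[4] M. Bentert, F. V. Fomin, P. A. Golovach, M. S. Ramanujan and S. Saurabh, *When distances lie: Euclidean embeddings in the presence of outliers and distance violations*, arXiv:2503.19093.

[5] B. Berger, J. Kleinberg and T. Leighton, *Reconstructing a three-dimensional model with arbitrary errors*, J. ACM 46 (1999).

[6] S. Bhore, D. Dey, A. de Mesmay and A. Newman, *Fitting Euclidean distances with minimum disagreements*, arXiv:2612.07493.

[7] T. Deng and T. Wang, *Robust multi-dimensional scaling via accelerated alternating projections*, arXiv:2501.02208.

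[8] C. Fan, *The approximation complexity of Euclidean metric repair*, arXiv:2611.40693.

[9] A. A. Gaifullin, *Flexible cross-polytopes in spaces of constant curvature*, Proc. Steklov Inst. Math. 286 (2014).

[10] T. Jordán, X. Liu and S. Villányi, *Degree sum conditions for graph rigidity*, arXiv:2510.25689.

[11] N. Singer and M. Sudan, *Point-hyperplane incidence geometry and the log-rank conjecture*, ACM Trans. Comput. Theory 14 (2022).

[12] A. Sidiropoulos, D. Wang and Y. Wang, *Metric embeddings with outliers*, Proc. SODA 2017.
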